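# Gradient-Free Saddle Point Optimization under a Growth Condition: Admissible Noise for the Full Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-smooth convex-concave problems accessed through function values with adversarial noise. Under the $r$-growth condition, restarts are known to raise the admissible noise level, but only for the gap measured against the saddle point. We ask what growth gives for the full duality gap, measured against best responses. For every $r\ge2$ we determine, up to logarithmic factors, the largest bounded noise and the largest Lipschitz noise that polynomially many queries can tolerate. For quadratic growth these levels are $\max\{\epsilon^{12/7}/\sqrt d,\ \epsilon/d\}$ and $\max\{\epsilon^{2/3},\ \sqrt{\epsilon/d}\}$. Noise tolerance also has a statistical price: in high dimension, the optimal number of samples rises from $\epsilon^{-4/3}$ to $\epsilon^{-10/7}$ as bounded noise approaches its maximum.

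## 1 Introduction

Let $f(x,y)=\mathbb E_\xi f(x,y,\xi)$ be convex-concave and Lipschitz, and let $\mathcal X\subset\mathbb R^{d_x}$, $\mathcal Y\subset\mathbb R^{d_y}$ be convex and compact. We want to solve
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$$
from the corrupted values $\varphi(z,\xi)=f(z,\xi)+\delta(z)$, where $z=(x,y)$. Given a saddle point $z^\star=(x^\star,y^\star)$, the *full gap* and the *weak gap* are
$$\epsilon_{\rm sad}(z)=\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y),\qquad \hat\epsilon_{\rm sad}(z)=f(x,y^\star)-f(x^\star,y).$$
Only the full gap bounds what a player can gain by deviating.

Dvinskikh, Tominin, Tominin and Gasnikov [1] bound the full gap for general problems. Under the growth condition $\hat\epsilon_{\rm sad}(z)\gtrsim\|z-z^\star\|^r$ they tolerate much more noise, but this guarantee concerns the weak gap. How much of the improvement survives for the full gap?

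The answer is governed by two lengths. Growth locates $x^\star$ to some accuracy $R$. An error of size $R$ in $x$ can, however, flatten $f(x,\cdot)$ along a segment of the much greater length $\rho=R^{1/r}$. A small slope concealed by the noise then accumulates over the whole segment.

**Related Work.** For convex minimization, the admissible bounded noise is $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$ up to logarithms [2, 3]. Pasechnyuk-Vilensky et al. [4] sharpen the impossibility result and extend it to uniformly convex minimization. Their level $\epsilon^{2-1/r}/\sqrt d$ matches the weak-gap guarantee of [1]. Neither result determines the level for the full gap under growth. The conversion $\epsilon_{\rm sad}\lesssim\hat\epsilon_{\rm sad}^{1/r}$ gives nothing better than ignoring growth when $r\geq2$.

With stochastic subgradients, Yan et al. [5] reach full gap $\epsilon$ from $\widetilde O(1/\epsilon)$ samples when *every* slice of $f$ is strongly convex or strongly concave. Fast primal rates for a structured class appear in [6]. The growth condition constrains only the two slices through $z^\star$.

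*Table 1: Admissible noise for $r=2$. The last row is tight up to logarithms.*

| Result | Gap | Growth | Bounded noise | Lipschitz constant of the noise |
|---|---|---|---|---|
| [1, Theorem 1] | full | no | $\epsilon^2/\sqrt d$ | $\epsilon/\sqrt d$ |
| [1, Theorem 2] | weak | yes | $\epsilon^{3/2}/\sqrt d$ | $\sqrt{\epsilon/d}$ |
| This work | full | yes | $\max\{\epsilon^{12/7}/\sqrt d,\ \epsilon/d\}$ | $\max\{\epsilon^{2/3},\ \sqrt{\epsilon/d}\}$ |

**Contribution.**

- We give a restarted method whose last two runs use trust regions of unequal radii (Theorem 1).
- We improve its noise tolerance in moderate dimension by a randomized ellipsoid method (Theorem 2).
- We prove matching impossibility results for all adaptive randomized methods (Theorem 3 and Corollary 1).
- We determine the trade-off between samples and bounded noise in high dimension (Corollary 2).

**Paper Organization.** Sections 2 and 3 contain the algorithms, and Section 4 shows that their noise levels cannot be improved. Auxiliary lemmas are proved in the Appendix.

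## 2 Zeroth-order algorithm with restarts

### 2.1 Notation and assumptions

Norms are Euclidean. We write $d=d_x+d_y$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $f^\star=f(z^\star)$. The exponent $r\ge2$ is fixed. The constants $c,C$ and those in $O(\cdot)$ depend only on $r$.

**Assumption 1 (objective).** The function $f$ is convex-concave on $\mathbb R^d$. Each $f(\cdot,\xi)$ is $M(\xi)$-Lipschitz on $\mathbb R^d$, and $\mathbb E M(\xi)^2\le1$.

**Assumption 2 ($r$-growth).** For all $z\in\mathcal Z$, $\hat\epsilon_{\rm sad}(z)\ge\|z-z^\star\|^r$.

**Assumption 3 (noise).** The noise is a fixed Borel function $\delta=\delta_1+\delta_2$, where $|\delta_1|\le\Delta$ and $\delta_2$ is $\Lambda$-Lipschitz. We put $\nu=\sqrt d\,\Delta$.

The two noise models of [1] are $\Lambda=0$ and $\Delta=0$. The unit constants are a choice of scale. For Lipschitz constant $M_2$ and growth constant $\mu_r/2$, measure lengths in units of $\ell_0=(2M_2/\mu_r)^{1/(r-1)}$ and values in units of $M_2\ell_0$. Since $\hat\epsilon_{\rm sad}(z)\le\|z-z^\star\|$, every point of $\mathcal Z$ is within distance $1$ of $z^\star$.

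### 2.2 Black-box oracle and local solver

A method with $n$ *samples* and $Q$ *queries* adaptively requests $Q$ values $\varphi(z,\xi_i)$. Here $z\in\mathbb R^d$, and $\xi_1,\dots,\xi_n$ are independent and unobserved. The method knows $\mathcal Z,r,\Delta,\Lambda$ and outputs $\hat z\in\mathcal Z$.

We use the two-point estimator of [7, 1],
$$g(z,\xi,\mathbf e)=\frac d{2\tau}\big(\varphi(z+\tau\mathbf e,\xi)-\varphi(z-\tau\mathbf e,\xi)\big)J\mathbf e,\qquad J=\mathrm{diag}(I_{d_x},-I_{d_y}),$$
with $\mathbf e$ uniform on the unit sphere. Let $f^\tau$ be the average of $f$ over a ball of radius $\tau$. It is convex-concave, $|f^\tau-f|\le\tau$, and
$$\|\mathbb E g-J\nabla f^\tau(z)\|\le\Lambda+\nu/\tau.\tag{1}$$
Indeed, $\delta_2$ contributes $J\nabla\delta_2^\tau$ to the mean. The contribution of $\delta_1$ is bounded using $\mathbb E|\langle\mathbf e,w\rangle|\le\|w\|/\sqrt d$, as in [1].

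Let $U=U_x\times U_y$ be convex and compact, with diameter at most $t$. The routine $\mathrm{Solve}(U,m)$ makes $m$ steps
$$z^{i+1}=\mathrm{Proj}_U\big(z^i-tm^{-1/2}g^i\big)$$
from any $z^1\in U$ and returns the average $\bar z$ of $z^1,\dots,z^m$. Each $g^i$ averages $d$ estimators with independent directions, one common fresh sample, and $\tau=\sqrt{\nu t}+t/\sqrt m$. Write $\mathrm{Gap}_U$ for the full gap of the game restricted to $U$.

**Lemma 1.** We have $\mathrm{Gap}_U(\bar z)\le\Lambda t+3\sqrt{\nu t}+\zeta$, where $\zeta\ge0$ and $\mathbb E\zeta\le Ct/\sqrt m$.

### 2.3 Algorithm and its convergence rate

For an integer $n\geq1$, put
$$\eta=\Lambda+n^{-1/2},\qquad R=\max\{\eta^{1/(r-1)},\nu^{1/(2r-1)}\},\qquad\rho=R^{1/r}.$$
Let $\mathcal Z(\tilde z;a,b)=\{z\in\mathcal Z:\|x-\tilde x\|\le a,\ \|y-\tilde y\|\le b\}$.

**Algorithm 1.** Set $a=C_0R$ and $b=a+(2a)^{1/r}$, with $C_0$ a large constant. Let $j_0$ be the least $j\ge0$ with $2^ja\ge1$, and take any $\tilde z\in\mathcal Z$.

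1. For $j=j_0,\dots,1$, set $\tilde z\leftarrow\mathrm{Solve}(\mathcal Z(\tilde z;2^ja,2^ja),\lceil2^{-j}n\rceil)$.
2. Let $\hat x$ be the $x$-part of $\mathrm{Solve}(\mathcal Z(\tilde z;a,b),n)$.
3. Let $\hat y$ be the $y$-part of $\mathrm{Solve}(\mathcal Z(\tilde z;b,a),n)$.

Line 1 is the usual restart scheme [8, 1].

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 uses $O(n)$ samples and $O(dn)$ queries. With probability at least $2/3$,
$$\epsilon_{\rm sad}(\hat x,\hat y)\le C\big(\eta\rho+\sqrt{\nu\rho}\big).$$

**Example 1 (quadratic growth).** For $r=2$ and $\Delta=0$, the bound is $O(\Lambda^{3/2}+n^{-3/4})$. For $r=2$, $\Lambda=0$ and large $n$, it is $O((\sqrt d\Delta)^{7/12})$.

*Proof of Theorem 1.* The counts follow from $j_0\le1+\log_2n$. We may assume $R\le1$, since the gap never exceeds $2$.

**Step 1 (localization).** Suppose that $\|\tilde z-z^\star\|\le t_j:=2^ja$ before stage $j$. Then $z^\star$ belongs to the current set $U$, and growth gives $\|\tilde z_{\rm new}-z^\star\|^r\le\mathrm{Gap}_U(\tilde z_{\rm new})$. By Lemma 1, the expectation of this gap is at most
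$$C\big(2^{j/2}\eta t_j+\sqrt{\nu t_j}\big)\le Ct_j^r\Big(2^{j/2}(R/t_j)^{r-1}+(R/t_j)^{r-1/2}\Big)\le\frac{C\,2^{-j/2}}{C_0}t_j^r.$$
By Markov's inequality, the new distance exceeds $t_j/2$ with probability $O(2^{-j/2}/C_0)$. Summing over $j$ and taking $C_0$ large, line 1 ends with $\|\tilde z-z^\star\|\le a$ with probability at least $0.9$.

**Step 2 (best responses).** Assume this event. Let $U=\mathcal Z(\tilde z;a,b)$, and let $(\hat x,\bar y)$ be the point computed in line 2. Then $\|\hat x-x^\star\|\le2a$. If $y\in\mathcal Y\setminus U_y$, then $\|y-y^\star\|^r\ge2a$, so
$$f(\hat x,y)\le f(x^\star,y)+2a\le f^\star.$$
If $y\in U_y$, then
$$f(\hat x,y)\le f(x^\star,\bar y)+\mathrm{Gap}_U(\hat x,\bar y)\le f^\star+\mathrm{Gap}_U(\hat x,\bar y).$$
The diameter of $U$ is $O(\rho)$. Lemma 1 and Markov's inequality therefore give $\max_{\mathcal Y}f(\hat x,\cdot)\le f^\star+C(\eta\rho+\sqrt{\nu\rho})$ with probability at least $0.9$. Adding the symmetric bound for $\hat y$ completes the proof. ∎

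## 3 Zeroth-order algorithm in moderate dimension

In this section $0<\epsilon\le1$ and $L=C_1\sqrt{\ln(2d/\epsilon)}$, with $C_1$ a large constant.

**Theorem 2.** Let Assumptions 1–3 hold, together with one of the following conditions:

1. $\Delta=0$ and $\Lambda\le c\,\epsilon^{1-1/r}(dL)^{-1/r}$;
2. $\Lambda=0$ and $\Delta\le c\,\epsilon/(dL)$.

Then $\mathrm{poly}(d/\epsilon)$ queries suffice to obtain $\epsilon_{\rm sad}(\hat z)\le C\epsilon$ with probability at least $2/3$.

For case 1 we find a convex combination of near-optimal points in which the unknown $x^\star$ has weight about $1/d$. This combination inherits that fraction of the growth of $f(x^\star,\cdot)$. Case 2 is the saddle point counterpart of the level in [3], and it uses growth only to bound the diameter.

**Lemma 2.** Let $S\subset\mathbb R^{d_x}$ be closed and convex. Suppose that a test, given $x$, either accepts, which it does only if $x\in S$, or returns $p\ne0$ such that
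$$\langle p,x'-x\rangle\le0\quad\text{whenever }\|x'-x^\star\|\le\epsilon.$$
Put $\sigma=1/(2Ld)$. With probability at least $0.99$, polynomially many tests find a point $\bar x$ such that $\bar x\in S$ and $\bar x-\sigma(x^\star-\bar x)\in S$.

**Lemma 3.** In case 2 there is a procedure that proposes polynomially many points $x_1,x_2,\dots$. After proposing $x_t$, it receives an arbitrary $y_t$ and makes polynomially many queries. Put $\ell_t=f(\cdot,y_t)+\mathrm{dist}(\cdot,\mathcal X)$. For each fixed $\bar x\in\mathcal X$, some $t$ satisfies
$$\ell_t(x_t)\le\ell_t(\bar x)+4\epsilon,$$
except with any prescribed inverse-polynomial probability. The same holds for the other player with $-f$ in place of $f$.

*Proof of Theorem 2.* We use polynomially many calls of Solve and polynomially many empirical means. By the inequalities of Markov and Chebyshev, polynomial sample sizes make all the accuracies stated below hold simultaneously with probability at least $0.99$.

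**Step 1 (case 1: localization).** Put $\varrho=(C_2\epsilon/\sigma)^{1/r}\ge\epsilon$, where $C_2\ge62$ is a large constant. Increasing $\Lambda$ if necessary, assume $\Lambda=\epsilon/\varrho$. Then $\varrho^{r-1}\ge C_2\Lambda$. Hence line 1 of Algorithm 1, with $n=\lceil\Lambda^{-2}\rceil$, gives $\|\tilde z-z^\star\|\le\varrho$ with probability at least $0.9$.

Let $U=\mathcal Z(\tilde z;2\varrho,2\varrho)$, which has diameter at most $6\varrho$. Lemma 1 gives $z_0\in U$ with $\mathrm{Gap}_U(z_0)\le7\epsilon$. In particular, $|f(z_0)-f^\star|\le7\epsilon$. Define
$$S=\Big\{x:\ \mathrm{dist}(x,U_x)\le\epsilon,\quad\max_{y\in U_y}f(x,y)\le f^\star+60\epsilon\Big\}.$$

**Step 2 (case 1: the test).** If $\mathrm{dist}(x,U_x)>\epsilon$, return $p=x-\mathrm{Proj}_{U_x}x$.

Otherwise, apply Solve on $\{x\}\times U_y$ to get a $7\epsilon$-best response $y\in U_y$. Averaging $\varphi((x,y),\xi)-\varphi(z_0,\xi)$ estimates $f(x,y)-f^\star$ to within $15\epsilon$. Of this error, $7\epsilon$ comes from $z_0$, $7\epsilon$ from the noise and $\epsilon$ from sampling. Accept if the estimate is at most $35\epsilon$. In that case $x\in S$.

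If the estimate is larger, then $f(x,y)>f^\star+20\epsilon$. Using (1) with $\tau=\epsilon$, compute $p$ within $2\Lambda$ of $\nabla_xf^\tau(x,y)$. For $\|x'-x^\star\|\le\epsilon$ we have $\|x'-x\|\le6\varrho$ and $f(x',y)\le f^\star+\epsilon$. Therefore
$$\langle p,x'-x\rangle\le f(x',y)-f(x,y)+2\epsilon+12\Lambda\varrho<0.$$

**Step 3 (case 1: inherited growth).** Lemma 2 gives $\bar x\in S$ of the form $\bar x=(x'+\sigma x^\star)/(1+\sigma)$ with $x'\in S$. Every $y\in\mathcal Y$ with $\|y-y^\star\|=\varrho$ belongs to $U_y$. For such $y$,
$$f(\bar x,y)-f^\star\le\frac{60\epsilon-\sigma\varrho^r}{1+\sigma}\le-\epsilon\le f(\bar x,y^\star)-f^\star.$$
The last inequality holds because $\bar x$ is within $\epsilon$ of $\mathcal X$. By concavity, no point of $\mathcal Y$ farther from $y^\star$ is a better response than $y^\star$. Thus $\max_{\mathcal Y}f(\bar x,\cdot)\le f^\star+60\epsilon$. Projecting $\bar x$ onto $\mathcal X$ adds at most $\epsilon$. The point $\hat y$ is found symmetrically.

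**Step 4 (case 2).** For fixed $x$, apply Lemma 3 to $-f(x,\cdot)$, with its minimizer on $\mathcal Y$ as the comparator. Project the proposals onto $\mathcal Y$ and select the best one by averaged value differences. This gives an $O(\epsilon)$-best response to $x$.

Now apply Lemma 3 with $\bar x=x^\star$, taking $y_t$ to be such a response to $\hat x_t=\mathrm{Proj}_{\mathcal X}x_t$. For some $t$,
$$f(\hat x_t,y_t)\le\ell_t(x_t)\le f^\star+4\epsilon.$$
Choose the $t$ with the smallest estimated $f(\hat x_t,y_t)$. Then $\max_{\mathcal Y}f(\hat x_t,\cdot)\le f^\star+O(\epsilon)$. The point $\hat y$ is again found symmetrically. ∎

## 4 Upper bounds on the admissible noise

Let $d_x=d_y$. For a budget of $n$ samples and $Q$ queries, put
$$\theta=2\sqrt{\ln(32(Q+1))/d},$$
and assume $\theta\le2^{-r-2}$, that is, $d\gtrsim\ln Q$. Call a pair $(\ell,h)$ of positive numbers *concealable* if
$$\text{(i)}\quad h/\ell\le\max\{\Lambda,n^{-1/2}\}\qquad\text{or}\qquad\text{(ii)}\quad\theta h^2/\ell+\theta^2h\le\Delta.$$
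These are the conditions under which we can hide a change of height $h$ over a length $\ell$. In this section $\rho$ is a free parameter.

**Theorem 3.** Let $R=\rho^r\le1/2$ and $\theta^2R\le h\le4^{-r}R$. Suppose that $(R,R^r)$ and $(\rho,h)$ are both concealable. Then for every method there is an instance satisfying Assumptions 1–3 on which $\epsilon_{\rm sad}(\hat z)\ge ch$ with probability at least $3/4$. In this instance $\mathcal X,\mathcal Y$ are balls, and every $f(\cdot,\xi)$ is convex-concave.

To state the consequences, define
$$\alpha=\frac{r(r-1)}{r^2-r+1},\qquad\beta=\frac{2r(2r-1)}{2r^2-r+1}.$$
A method *succeeds* if, on every instance, $\epsilon_{\rm sad}(\hat z)\le\epsilon$ with probability at least $2/3$. We assume $\epsilon\le c$.

**Corollary 1 (maximum noise).** For a sufficiently large polynomial query budget, the largest levels that permit success in the two noise models are, up to logarithmic factors,
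$$\Delta_{\max}=\max\Big\{\frac{\epsilon^{\beta}}{\sqrt d},\ \frac\epsilon d\Big\},\qquad\Lambda_{\max}=\max\Big\{\epsilon^{\alpha},\ \frac{\epsilon^{1-1/r}}{d^{1/r}}\Big\}.$$
More precisely, no method succeeds if $\Delta\ge C(\theta\epsilon^\beta+\theta^2\epsilon)$ or if $\Lambda\ge C\max\{\epsilon^\alpha,\theta^{2/r}\epsilon^{1-1/r}\}$.

**Corollary 2 (samples versus noise).** Let $\Lambda=0$, $\nu\le c\epsilon^\beta$ and $\theta\le\epsilon$. Success is possible with
$$n=O\Big(\max\big\{\epsilon^{-2\alpha},\ \epsilon^{-2}\nu^{2/(r(2r-1))}\big\}\Big)$$
samples and $O(dn)$ queries. The same order of samples is necessary, with $\nu$ replaced by $\Delta/\theta\asymp\nu/\sqrt{\ln(2Q)}$.

**Example 2.** For $r=2$, the sample complexity is $\max\{\epsilon^{-4/3},\nu^{1/3}\epsilon^{-2}\}$ up to logarithms. It starts to grow at $\nu=\epsilon^2$ and reaches $\epsilon^{-10/7}$ at the maximum level $\nu=\epsilon^{12/7}$.

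*Proof of Theorem 3.* The belt function, the truncated tilt in Step 1 and the hiding argument in Step 5 are those of [4], which builds on [2]. Hiding a slope in a rare sample is a standard device; see [9]. The additional ingredient is the coupling (3).

**Step 1 (hidden tilts).** For a unit vector $u$, define
$$K_u=\{y:|\langle u,y\rangle|\le\theta\|y\|\},\qquad N_u(y)=\max\{\langle g,y\rangle:\|g\|\le1,\ |\langle g,u\rangle|\le\theta\}.$$
The function $N_u$ is convex and $1$-Lipschitz. It satisfies $0\le N_u\le\|\cdot\|$, and it equals $\|\cdot\|$ on $K_u$. If $y_\perp$ denotes the component of $y$ orthogonal to $u$, then
$$N_u(tu)=\theta|t|,\qquad N_u(y)\ge\theta\langle u,y\rangle+\tfrac12\|y_\perp\|.\tag{2}$$

For a concealable pair $(\ell,h)$ with slope $s=h/\ell\le1$, define
$$T(y)=\begin{cases}-s\langle u,y\rangle&\text{if (i) holds,}\\ \max\{-s\langle u,y\rangle,\ N_u(y)-w\},\quad w=h+\theta\ell,&\text{otherwise.}\end{cases}$$
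In both cases $T$ is convex and $1$-Lipschitz. Also $T\ge-s\langle u,\cdot\rangle$, with equality on the segment $[0,\ell u]$.

In the second case, for $y\in K_u$,
$$|T(y)-(\|y\|-w)_+|\le2s\theta w\le2\Delta.$$
Indeed, the two functions coincide when $\|y\|\ge2w$, and $|s\langle u,y\rangle|\le2s\theta w$ otherwise.

Fix unit vectors $v\in\mathbb R^{d_x}$ and $u\in\mathbb R^{d_y}$. Let $T_x$ be the tilt for $v$ and $(R,R^r)$, and let $T_y$ be the tilt for $u$ and $(\rho,h)$.

**Step 2 (the game).** Let $\phi(t)=t^r/(4r)$ on $[0,1]$, continued linearly with slope $1/4$. Put $H=\phi(\rho)=R/(4r)$ and define
$$W(x)=\max\{0,\ N_v(x)-\theta R,\ \|x\|-R\},\qquad m(x)=-\theta^2H-\frac HR\langle v,x\rangle,$$
$$B=\max\{W,m\},\qquad A=\max\{W-H,m\},$$
$$G_0(y)=\phi(\|y\|),\qquad G_1(y)=\max\{\phi(N_u(y)),\ G_0(y)-H\}.$$
The functions $A,B,G_0,G_1$ are convex and $1$-Lipschitz. Both $B-A$ and $G_0-G_1$ take values in $[0,H]$. Set
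$$F(x,y)=B(x)-G_1(y)-\frac{(B-A)(x)\,(G_0-G_1)(y)}H+T_x(x)-T_y(y).\tag{3}$$

For fixed $y$, this is a convex combination of $A$ and $B$, plus $T_x$, plus a constant. For fixed $x$, its negative is a convex combination of $G_0$ and $G_1$, plus $T_y$, plus a constant. Hence $F$ is convex-concave and $3$-Lipschitz on $\mathbb R^d$. We consider the game on the product of the unit balls.

**Step 3 (growth).** Put $x^\star=Rv$ and $y^\star=t^\star u$, where $t^\star=(4h/\rho)^{1/(r-1)}\le\rho/4$. Since $B(x^\star)=0$ and $A(x^\star)=-H$,
$$F(x^\star,y)=-R^r-G_0(y)-T_y(y).$$
We have $\nabla G_0(y^\star)=(h/\rho)u$. Also $T_y\ge-(h/\rho)\langle u,\cdot\rangle$, with equality at $y^\star$. For $r\ge2$, the function $\|\cdot\|^r$ exceeds its tangent at $y^\star$ by at least $c\|y-y^\star\|^r$. It follows that, on the unit ball,
$$F(z^\star)-F(x^\star,y)\ge c\|y-y^\star\|^r,\qquad F(z^\star)\le-R^r+h/4.\tag{4}$$

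For the other block, write $t=\langle v,x\rangle$ and $s=R^{r-1}\le1/2$. Both $A-A(x^\star)$ and $B-B(x^\star)$ dominate $W$, so
$$F(x,y^\star)-F(z^\star)\ge\Gamma:=W(x)+s(R-t).$$
Since $t-R\le W(x)$, we have $\Gamma\ge W(x)/2$ and $\Gamma\ge s|R-t|$. By (2), $\|x_\perp\|\le2W(x)+|R-t|$. Consequently,
$$\|x-x^\star\|\le2|R-t|+2W(x)\le4\Gamma/s.$$
If $\|x-x^\star\|\le4R$, this gives $\Gamma\ge4^{-r}\|x-x^\star\|^r$. If $4R<\|x-x^\star\|\le2$, then $W(x)\ge\|x-x^\star\|-2R\ge\|x-x^\star\|/2$, and the same bound follows.

Together with (4), this shows that $z^\star$ is a saddle point and that
$$F(x,y^\star)-F(x^\star,y)\ge c_1\|z-z^\star\|^r$$
for a constant $c_1\in(0,1]$.

**Step 4 (every feasible $x\in K_v$ has a large gap).** For $x\in K_v$ we have $W(x)=(\|x\|-\theta R)_+$, so $|t|\le\theta^2R+\theta W(x)$. Therefore
$$-2\theta^2H-\theta W(x)\le m(x)\le W(x),\qquad T_x(x)\ge-R^r-\theta W(x).\tag{5}$$

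If $W(x)\ge h$, then $F(x,0)\ge\Gamma-R^r\ge-R^r+h/2$.

If $W(x)<h$, use the response $\rho u$. We have $G_1(\rho u)=\theta^rH$ and $T_y(\rho u)=-h$. Since $A\geq m$, (5) gives
$$F(x,\rho u)\ge A(x)+T_x(x)-\theta^rH+h\ge-R^r+h-3\theta^2H-2\theta h\ge-R^r+h/2.$$
The last inequality uses $\theta^2H\le h/8$ and $\theta\le1/16$.

In both cases, (4) shows that the full gap of $(x,y)$ is at least $h/4$ for every feasible $y$.

**Step 5 (the oracle).** Put $\lambda=(c_1/8)^{1/(r-1)}$ and $f(z)=\lambda F(z/\lambda)/8$. Let $\mathcal X,\mathcal Y$ be the balls of radius $\lambda$. Then $f$ is $3/8$-Lipschitz and satisfies Assumption 2.

By (5), on $K_v\times K_u$ we have
$$F(x,y)=(\|x\|-\theta R)_+-\phi(\|y\|)+T_x(x)-T_y(y).$$
Only the tilts depend on $u$ and $v$. Choose $\delta_1$ to replace each truncated tilt, on its cone, by its radial approximation from Step 1. After scaling, $|\delta_1|\le\Delta$.

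Let $\chi$ be the contribution of the linear tilts to $f$. Its slope is at most $\frac{\sqrt2}8\max\{\Lambda,n^{-1/2}\}$. If $\Lambda\ge n^{-1/2}$, take $\delta_2=-\chi$ and $f(z,\xi)=f(z)$. Otherwise take $\delta_2=0$ and
$$f(z,\xi)=f(z)-\chi(z)+8n\xi\chi(z),\qquad\xi\sim\mathrm{Bernoulli}\big(1/(8n)\big).$$
The function $f-\chi$ is also $3/8$-Lipschitz, so $(\mathbb EM(\xi)^2)^{1/2}\le3/8+1/2<1$. All $n$ samples vanish with probability at least $7/8$.

Thus, except with probability $1/8$, the oracle agrees on $K_v\times K_u$ with a reference function that does not depend on $u,v$.

Fix the method's random seed and run it on this reference function. Then draw $u,v$ independently and uniformly. By the spherical cap bound, a fixed point lies outside $K_u$ with probability at most $2e^{-d\theta^2/4}$, and likewise for $K_v$. Hence all $Q$ queries and the output lie in $K_v\times K_u$, except with probability $4(Q+1)e^{-d\theta^2/4}=1/8$.

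Outside these two exceptional events, the actual run coincides with the reference run, and Step 4 gives a gap of at least $\lambda h/32$. Averaging over $u,v$ yields the required instance. ∎

*Proof of Corollaries 1 and 2.* Let $h$ be a constant multiple of $\epsilon$, small for the positive statements and large for the negative ones. Put
$$\rho_1=h^{1/(r^2-r+1)},\qquad\rho_2=h^{2/(2r^2-r+1)},\qquad\rho_3=(h/\theta^2)^{1/r}.$$
Then $\rho_1\le\rho_2\le1$, $h/\rho_1=h^\alpha$ and $h^2/\rho_2=h^\beta$.

**Step 1 (attainability).** Let $\nu\le h^\beta$ and $\bar\rho=\max\{\rho_1,\nu^{1/(r(2r-1))}\}\le\rho_2$. If $\eta\le h/\bar\rho$, then the radius $\rho$ in Theorem 1 is at most $\bar\rho$, and the gap is $O(h)$. This gives the first term of each maximum in Corollary 1, and the sample bound in Corollary 2. Theorem 2 gives the second terms.

**Step 2 (noise).** For $i=1,2$ and small $\epsilon$, the choice $\rho=\min\{\rho_i,\rho_3\}$ satisfies the size conditions of Theorem 3.

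For $i=1$ we have $R^{r-1}\le h/\rho$. Both pairs therefore satisfy (i) once
$$\Lambda\ge h/\rho=\max\{h^\alpha,\theta^{2/r}h^{1-1/r}\}.$$

For $i=2$ we have $R^{2r-1}\le h^2/\rho$ and $R^r\le h$. Both pairs therefore satisfy (ii) once $\Delta\ge\theta h^2/\rho+\theta^2h$. If $\rho=\rho_2$, the first term is $\theta h^\beta$. If $\rho=\rho_3\le1$, then $h\le\theta\rho$, and the first term is at most $\theta^2h$.

**Step 3 (samples).** Take $\rho=\max\{\rho_1,(\Delta/(2\theta))^{1/(r(2r-1))}\}$, and suppose that $n\le(\rho/h)^2$. The size conditions hold because $\theta\le h$ and $\epsilon,\nu$ are small. The pair $(\rho,h)$ satisfies (i).

If $\rho=\rho_1$, then $(R,R^r)$ also satisfies (i). Otherwise $\theta R^{2r-1}=\Delta/2$ and $\theta\le h\le R^{r-1}$, so $(R,R^r)$ satisfies (ii). In either case Theorem 3 excludes success. ∎

## Conclusion

In high dimension, growth improves the noise tolerance of the full duality gap, but by polynomially less than it does for the weak gap. We determined the resulting levels for bounded and Lipschitz noise, together with the cost of bounded noise in samples. The optimal number of two-point calls remains open, since our sample bound allows many evaluations per sample. The range $1<r<2$ and the remaining logarithmic factors are also open.

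## Appendix: Proofs of auxiliary lemmas

*Proof of Lemma 1.* This is the standard stochastic approximation argument [10, 1]. Since $\mathrm{Gap}_U\le t$, we may assume $\Lambda\le1$ and $\nu\le t$. Then $\nu/\tau\le1$.

Condition on $\xi$. One estimator has a mean of norm at most $M(\xi)+2$. Its second moment is $O(d(M(\xi)^2+1))$: use the Poincaré inequality on the sphere for the Lipschitz part, and $|\delta_1|\le\Delta$ for the rest. Averaging $d$ directions therefore gives $\mathbb E\|g^i\|^2\le C$.

Let $\omega^i=\mathbb E[g^i\mid z^i]-g^i$. Convexity-concavity of $f^\tau$, (1) and the projected-gradient inequality give
$$\mathrm{Gap}_U(\bar z)\le2\tau+\Big(\Lambda+\frac\nu\tau\Big)t+\frac t{2\sqrt m}\Big(1+\frac1m\sum_i\|g^i\|^2\Big)+\frac1m\Big|\sum_i\langle\omega^i,z^i-z^1\rangle\Big|+\frac tm\Big\|\sum_i\omega^i\Big\|.$$
The $\omega^i$ are martingale differences, so the last three terms have expectation $O(t/\sqrt m)$. Substituting $\tau$ proves the claim. ∎

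Lemmas 2 and 3 use an ellipsoid method in dimension $k=d_x$. Lemma 2 is a randomized variant of shallow-cut rounding [11], whose usual ratio has order $k^{3/2}$. Gaussian sampling within an ellipsoid method appears in [12], and quadratic surrogates built from Gaussian samples appear in [13].

Start from the ball of radius $3$ around some $x_0\in\mathcal X$. *Mark* a fixed point of $\mathcal X$ and its $k$ shifts by $\epsilon$ along the coordinate axes. In each round, use coordinates $w$ in which the current ellipsoid is the unit ball.

A *$K$-cut*, for $K\ge1$, is a polynomial $q(w)=w^\top Gw+\langle b,w\rangle+q_0$, with $G$ symmetric, such that
$$\|G\|_F,\ \|b\|,\ |q_0|\le K,\qquad\mathrm{tr}\,G/k+q_0\ge1.$$
The last expression is the mean of $q$ over the unit sphere. A cut is *valid* if $q\le0$ at all marked points. The next ellipsoid is $\{w:\|w\|^2+\gamma q(w)\le1\}$, where $\gamma=1/(4K^2)$.

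**Lemma 4.** If the first $T$ updates use valid $K$-cuts, then the marked points remain in the ellipsoid and $T\le16K^2\ln(6k/\epsilon)$.

*Proof.* The first claim is immediate. Completing the square shows that twice the logarithm of the volume ratio is
$$k\ln\Big(1-\gamma q_0+\tfrac{\gamma^2}4b^\top(I+\gamma G)^{-1}b\Big)-\ln\det(I+\gamma G)\le-k\gamma+2k\gamma^2K^2=-\frac{k\gamma}2.$$
Here we used $t-t^2\le\ln(1+t)\le t$ for $|t|\le1/2$. The initial volume is at most $6^k$, and the marked simplex has volume at least $(\epsilon/k)^k$. ∎

*Proof of Lemma 2.* Mark $x^\star$ and its shifts, and put $s=1/(2Lk)\ge\sigma$. Test the point $w=sg$, where $g\sim\mathcal N(0,I_k)$ is fresh. On rejection, express the returned normal in the current coordinates, scale it to a unit vector $p$, and use
$$q(w)=k\,\langle p,w-sg\rangle\,\big(2+\langle p+g/L,w\rangle\big).$$
The spherical mean of $q$ is $1+\langle p,g\rangle/L-2ks\langle p,g\rangle=1$.

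The marked points have norm at most $1$, and their coordinates are fixed before $g$ is drawn. Hence, except with probability $(3k+1)e^{-L^2/2}$, we have $\|g\|_\infty\le L$ and $\langle g,w\rangle\ge-L$ at every marked point. On this event the coefficients of $q$ are bounded by $K=3k^{3/2}$. The cut is also valid, because at a marked point its first factor is nonpositive and its second is nonnegative.

Stop after $\lceil L^2\rceil$ consecutive acceptances and return the center. Suppose that $S$ misses some point of norm at most $s$. By separation, $S$ then lies in a half-space that contains $sg$ with probability at most $\mathbb P(g_1\le1)<0.85$. So the probability of stopping at such an ellipsoid is at most $0.85^{L^2}$.

Lemma 4 bounds the number of ellipsoids by $O(k^3\ln(6k/\epsilon))$. For large $C_1$, a union bound makes the total failure probability at most $0.01$. Outside the failure event, $S$ contains the ball of radius $s$. In particular, it contains $0$ and $-\sigma w^\star$, where $w^\star$ represents $x^\star$. ∎

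*Proof of Lemma 3.* Mark $\bar x$ and its shifts. Write the current ellipsoid as $\{x+Pw:\|w\|\le1\}$, and put $D=\|x-x_0\|^2+\|P\|_F^2/k$.

If $D>18$, use $q(w)=2(\|x+Pw-x_0\|^2-9)/D$. This is a valid $4k$-cut.

Otherwise, propose the center $x$. Let $\ell$ be the resulting function $\ell_t$, written in the coordinates $w$. It is convex and $O(\sqrt k)$-Lipschitz. For $g\sim\mathcal N(0,I_k)$, put $s=1/(Lk)$, $\pi=1+\langle g,w\rangle/L$ and
$$\mathcal K_w(g)=Lk\langle g,w\rangle+k\big(\langle g,w\rangle^2-\|w\|^2\big)-\pi\big(\|g\|^2-k\big)+2(\pi-1).$$
For every $g$, this is a quadratic polynomial in $w$ with spherical mean zero. For $\|w\|\le1$, we have $\mathbb E\mathcal K_w=0$ and $\mathbb E|\mathcal K_w|\le CLk$.

Gaussian integration by parts gives
$$\mathbb E[\ell(sg)\mathcal K_w(g)]=\mathbb E\Big[\pi\big(\ell(sg)+\langle\nabla\ell(sg),w-sg\rangle\big)\Big]-\mathbb E\ell(sg).$$
The tangent value in parentheses is at most $\ell(w)$, and it differs from $\ell(w)$ by $O(\sqrt k(1+s\|g\|))$. Moreover, $\mathbb E\pi=1$, $\mathbb P(\pi<0)\le e^{-L^2/2}$ and $\mathbb E\ell(sg)\ge\ell(0)$. By the Cauchy–Schwarz inequality,
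$$\mathbb E[\ell(sg)\mathcal K_w(g)]\le\ell(w)-\ell(0)+C\sqrt k\,e^{-L^2/4}.$$

Estimate $\ell(sg)-\ell(0)$ by two queries with a common sample, multiply by $\mathcal K_w(g)$, and average polynomially many independent copies. Call the resulting polynomial $\hat q$. Its spherical mean is zero. The noise changes its expectation by $O(Lk\Delta)$ on the unit ball. Chebyshev's inequality, applied to its coefficients, shows that with the required probability they are polynomially bounded and
$$\hat q(w)\le\ell(w)-\ell(0)+\epsilon\qquad\text{for all }\|w\|\le1.$$

Use the cut $q=1+\hat q/\epsilon$. In the original coordinates $\ell_t$ is $2$-Lipschitz, so this cut is valid whenever $\ell_t(x_t)>\ell_t(\bar x)+4\epsilon$. Take a common polynomial bound $K$ for both kinds of cuts, and run for more rounds than Lemma 4 allows. Some proposal must then satisfy $\ell_t(x_t)\le\ell_t(\bar x)+4\epsilon$. ∎
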